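\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\EA}{\widehat{\mathcal{E}}_{\mathcal{A}}}
\newcommand{\ER}{\widehat{\mathcal{E}}_{R}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Off}{\mathrm{Off}}
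\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{MAHALO Revisited: One Offset Inequality for\\
Offline Policy Learning from Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the performance guarantee of MAHALO,
the algorithm of Li, Boots and Cheng for offline policy learning from
observations. The proof has three ingredients:
\emph{1)} one lower-tail inequality, which supplies every statistical estimate
by substitution,
\emph{2)} one comparison of the adversary with the truth, read at two policies,
and
\emph{3)} the flow equation for occupancy measures.
We keep the original assumptions, infinite function classes and both off-support
terms, and we cite no concentration result. The bound holds for all positive
regularization weights. It also corrects two slips in the printed statement,
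each of which we show to be a real error.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) selects a policy from logged data, and logs
are often incomplete. Some transitions record an action but no reward, and others
a reward but no action. \citet{li2023} call this setting offline policy learning
from observations (PLfO). Their algorithm, MAHALO, trains a critic and a reward
function jointly against the actor. Their main result (Theorem~4.3, in general
form Theorem~C.12) bounds the regret against any comparator policy by a cube-root
statistical error and two off-support errors.

Much of the work behind this result lies outside the paper. The proof invokes
five concentration lemmas without detailed proofs. Four of them are to be
obtained from Theorems~8 and~9 of \citet{cheng2022}, mostly after modification.
Those theorems use two-sided Bernstein bounds and track the least-squares
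minimizer inside the estimated Bellman error.

Neither device is needed here. Every estimate required by the theorem follows
from a \emph{lower} bound on the sample mean of $u^2-2u\xi$, where $u$ and $\xi$
are bounded and $\E[u\xi]=0$. That bound follows from $e^{-x}\le 1-x+x^2$ and
Markov's inequality. Table~\ref{tab:pairs} lists the substitutions.

\begin{table}[t]
\centering
\caption{The five concentration lemmas of \citet{li2023} and what replaces them.
Here $y$ is a Bellman target, $T$ is its conditional mean, and $t$ is a constant.}
\label{tab:pairs}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Quantity to control & Original & Pair $(u,\xi)$ in Lemma~\ref{lem:offset}\\
\midrule
Population Bellman error & Lemma C.2 & $(f'-T,\ y-T)$\\
Empirical Bellman error of the truth & Lemma C.3 & the same pairs\\
Population reward error & Lemma C.4 & $(g-R,\ 0)$\\
Empirical reward error of the truth & Lemma C.5 & none (the error is zero)\\
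Deviation of the actor's objective & Lemma C.6 & $(\pm t,\ \text{centered advantage})$\\
\bottomrule
\end{tabular}
\end{table}

We make two contributions. The first is the proof, which is given in full in
Appendix~\ref{app:proofs} and relies on no other paper. Its tools are classical,
and we credit them in Appendix~\ref{app:related}. The gain is in how few of them
are needed. The second is a corrected statement, valid for arbitrary weights,
from which both the general bound and the displayed rate of \citet{li2023}
follow. Section~\ref{sec:relation} explains the corrections.

\section{Preliminaries}

\paragraph{Markov decision process}
Fix states $\cS$, actions $\cA$, a transition kernel $P$, an initial distribution
$d_0$, a discount $\gamma\in[0,1)$ and a reward $R:\cS\times\cS\to[0,\Rmax]$. Put
$V=V_{\max}=\Rmax/(1-\gamma)$. For a policy $\pi$ and functions $f(s,a)$ and
$g(s,s')$, write
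\[
f(s,\pi)=\E_{a\sim\pi(\cdot|s)}f(s,a),\qquad
(\cP^\pi f)(s,a)=\gamma\,\E[f(s',\pi)\mid s,a],\qquad
\bar g(s,a)=\E[g(s,s')\mid s,a].
\]
Let $J(\pi)$ be the expected discounted return, $d^\pi$ the normalized discounted
state-action occupancy, and $Q^\pi$ the action-value function. Then
$Q^\pi=\bar R+\cP^\pi Q^\pi$ and $(1-\gamma)J(\pi)=\E_{d^\pi}\bar R$.

\paragraph{Notation}
We write $\langle p,w\rangle=\sum_{s,a}p(s,a)w(s,a)$ and
$p\setminus q=\max(p-q,0)$, and $\|\cdot\|_p$ is the $L^2(p)$ norm. Like
\citet{li2023}, we use the notation of countable spaces. A footnote in the proof
covers general spaces. The symbol $O(\cdot)$ hides absolute constants and, where
relevant, the constants in a $\Theta(\cdot)$ choice of weights.

\section{MAHALO and Its Guarantee}

\subsection{Problem Formulation}

The dynamics dataset $\cD_\cA$ has $n$ i.i.d.\ triples $(s,a,s')$ with
$(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. Here $\mu$ denotes both a behavioral
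policy and its occupancy. The reward dataset $\cD_R$ has $m$ i.i.d.\ triples
$(s,r,s')$ with $(s,s')\sim\nu$ and $r=R(s,s')$. The distribution $\nu$ is
arbitrary, and the two datasets may be dependent.

The learner has a policy class $\Pi$, a class $\cF$ of critics with values in
$[0,V]$, and a class $\cG$ of rewards with values in $[0,\Rmax]$. For
$\theta=(\pi,f,g)$, define the target $y_\theta=g(s,s')+\gamma f(s',\pi)$ and the
loss $\ell_\theta(w)=\E_{\cD_\cA}[(w(s,a)-y_\theta)^2]$. Set
\begin{align*}
\cL(\pi,f)&=\E_\mu[f(s,\pi)-f(s,a)], &
\hL(\pi,f)&=\E_{\cD_\cA}[f(s,\pi)-f(s,a)],\\
\ER(g)&=\E_{\cD_R}[(g(s,s')-r)^2], &
\EA(\pi,f,g)&=\ell_\theta(f)-\inf_{f'\in\cF}\ell_\theta(f').
\end{align*}
Given weights $\alpha,\beta\ge0$, MAHALO solves the Stackelberg game
\begin{equation}\label{eq:game}
\hat\pi\in\argmax_{\pi\in\Pi}\hL(\pi,f^\pi),\qquad
(f^\pi,g^\pi)\in\argmin_{f\in\cF,\,g\in\cG}\
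\hL(\pi,f)+\alpha\ER(g)+\beta\EA(\pi,f,g).
\end{equation}

\subsection{Theoretical Properties}

The assumption and the coverage notion below are those of \citet{li2023}.

\begin{assumption}[Realizability and completeness]\label{ass}
We have $\mu\in\Pi$ and $R\in\cG$. For all $(\pi,f,g)\in\Pi\times\cF\times\cG$, we
have $Q^\pi\in\cF$ and $\inf_{f'\in\cF}\|f'-\bar g-\cP^\pi f\|_\mu=0$.
\end{assumption}

\begin{definition}[Error transfer coefficients]\label{def:transfer}
Numbers $C_\mu,C_\nu\ge1$ are transfer coefficients for a policy $\pi$ and a
distribution $\rho$ on $\cS\times\cA$ if, for all $f\in\cF$ and $g\in\cG$,
\[
\|f-\bar g-\cP^\pi f\|_\rho^2\le C_\mu\|f-\bar g-\cP^\pi f\|_\mu^2,
\qquad
\|\bar g-\bar R\|_\rho^2\le C_\nu\|g-R\|_\nu^2 .
\]
\end{definition}

Let $N_\cF$, $N_\cG$ and $N_\Pi$ be the sizes of smallest nets of $\cF$, $\cG$ and
$\Pi$ at radii $V/n$, $\Rmax/n$ and $1/n$. Let $N'_\cG$ be the size of a smallest
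net of $\cG$ at radius $\Rmax/m$. Nets are subsets of their classes. The metric is
the supremum norm for functions and $\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$ for
policies. Fix $\delta\in(0,1/2]$ and put
\[
d_{\cF,\cG,\Pi}=\log\frac{N_\cF N_\cG N_\Pi}{\delta},\qquad
d_\cG=\log\frac{N'_\cG}{\delta},\qquad
\epsilon_\mu=\frac{V^2d_{\cF,\cG,\Pi}}{n},\qquad
\epsilon_\nu=\frac{\Rmax^2d_\cG}{m}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\hat\pi$ solves \eqref{eq:game}. Take any
$\pi\in\Pi$ and any distribution $\rho$, with transfer coefficients $C_\mu,C_\nu$.
Define
\[
\Off=
\underbrace{\langle d^\pi\setminus\rho,\ \bar g^\pi+\cP^\pi f^\pi-f^\pi\rangle}_{\text{dynamics}}
+\underbrace{\big\langle |d^\pi-\mu|\setminus\rho,\ |\bar R-\bar g^\pi|\big\rangle}_{\text{reward}} .
\]
The following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Let $\epsilon=(\sqrt{C_\mu\epsilon_\mu}+\sqrt{C_\nu\epsilon_\nu})^2$ and
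$\lambda=(V\epsilon)^{1/3}$. If $\alpha=\Theta(\lambda/\epsilon_\nu)$ and
$\beta=\Theta(\lambda/\epsilon_\mu)$, then
\[
(1-\gamma)\big(J(\pi)-J(\hat\pi)\big)\le O(\lambda)+\Off .
\]
\item[(ii)] Let $\lambda_\mu=(VC_\mu\epsilon_\mu)^{1/3}$. If
$\beta=\Theta(\lambda_\mu/\epsilon_\mu)$ and
$\alpha\ge(V+\beta\epsilon_\mu)/\epsilon_\nu$, then
\begin{equation}\label{eq:rate}
(1-\gamma)\big(J(\pi)-J(\hat\pi)\big)\le
O\!\left(V\Big(\frac{C_\mu d_{\cF,\cG,\Pi}}{n}\Big)^{1/3}
+\Rmax\Big(\frac{C_\nu d_\cG}{m}\Big)^{1/3}\right)+\Off .
\end{equation}
\end{enumerate}
\end{theorem}

Both parts come from Theorem~\ref{thm:general}, which allows any
$\alpha,\beta>0$. The same proof gives the robust policy improvement property of
\citet[Proposition~4.4]{li2023}, without its term in $\alpha$.

\begin{proposition}[Robust policy improvement]\label{prop:rpi}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, for all
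$\alpha,\beta\ge0$ we have
$(1-\gamma)(J(\mu)-J(\hat\pi))\le O(\sqrt{\epsilon_\mu}+\beta\epsilon_\mu)$.
\end{proposition}

\subsection{Relation to the Original Statement}\label{sec:relation}

Part (i) is Theorem~C.12 of \citet{li2023}, with their weights and their
off-support terms, since their $d^\pi\ominus\mu$ equals $|d^\pi-\mu|$. Their
statistical error is $O(\sqrt\epsilon+\lambda)$, so (i) is slightly stronger.
Inequality \eqref{eq:rate} is the bound displayed in their Theorem~4.3. We depart
from the printed text in two places.

\paragraph{Labels of the coefficients}
The printed hypotheses call the Bellman coefficient $C_1$ and the reward
coefficient $C_2$, but the printed $\epsilon$ pairs $C_1$ with $\epsilon_\nu$ and
$C_2$ with $\epsilon_\mu$. We pair each coefficient with its own dataset, as the
original proof does.

\paragraph{Scale of the reward term}
Theorem~4.3 claims \eqref{eq:rate} under the weights of part (i). Expanding
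$\lambda$ gives \eqref{eq:rate} with $V^{1/3}\Rmax^{2/3}$ in place of $\Rmax$.
This is the same bound for fixed $\gamma$, but not uniformly in $\gamma$. The
weights of part (ii) achieve \eqref{eq:rate} exactly as displayed.

\medskip
Appendix~\ref{app:example} shows that the statement is false if either correction
is omitted.

\begin{thebibliography}{99}\small

\bibitem[Antos et~al.(2008)]{antos2008}
A.~Antos, C.~Szepesv\'ari and R.~Munos.
Learning near-optimal policies with Bellman-residual minimization based fitted
policy iteration and a single sample path. \emph{Machine Learning}, 71, 2008.

\bibitem[Cheng et~al.(2022)]{cheng2022}
C.-A.~Cheng, T.~Xie, N.~Jiang and A.~Agarwal.
Adversarially trained actor critic for offline reinforcement learning.
\emph{ICML}, 2022. arXiv:2202.02446.

\bibitem[Dann et~al.(2021)]{dann2021}
C.~Dann, M.~Mohri, T.~Zhang and J.~Zimmert.
A provably efficient model-free posterior sampling method for episodic
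reinforcement learning. \emph{NeurIPS}, 2021.

\bibitem[Hong et~al.(2023)]{hong2023}
K.~Hong, Y.~Li and A.~Tewari.
A primal-dual-critic algorithm for offline constrained reinforcement learning.
arXiv:2306.07818, 2023.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Li et~al.(2023)]{li2023}
A.~Li, B.~Boots and C.-A.~Cheng.
MAHALO: Unifying offline reinforcement learning and imitation learning from
observations. \emph{ICML}, 2023. arXiv:2303.17156.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
\emph{COLT}, 2015. arXiv:1502.06134.

\bibitem[Mendelson(2014)]{mendelson2014}
S.~Mendelson. Learning without concentration. \emph{COLT}, 2014. arXiv:1401.0304.

\bibitem[Nguyen-Tang and Arora(2023)]{nguyen2023}
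T.~Nguyen-Tang and R.~Arora.
On sample-efficient offline reinforcement learning: Data diversity, posterior
sampling, and beyond. \emph{NeurIPS}, 2023. arXiv:2401.03301.

\bibitem[Nguyen-Tang and Arora(2024)]{nguyen2024}
T.~Nguyen-Tang and R.~Arora.
On the statistical complexity of offline decision-making.
\emph{ICML}, 2024. arXiv:2501.06339.

\bibitem[Ren and Xie(2026)]{ren2026}
X.~Ren and T.~Xie.
When does trajectory-level supervision permit efficient offline reinforcement
learning? arXiv:2606.18531, 2026.

\bibitem[Xie et~al.(2021)]{xie2021}
T.~Xie, C.-A.~Cheng, N.~Jiang, P.~Mineiro and A.~Agarwal.
Bellman-consistent pessimism for offline reinforcement learning.
\emph{NeurIPS}, 2021. arXiv:2106.06926.

\bibitem[Zanette(2023)]{zanette2023}
A.~Zanette.
When is realizability sufficient for off-policy reinforcement learning?
\emph{ICML}, 2023. arXiv:2211.05311.

\bibitem[Zhu et~al.(2023)]{zhu2023}
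H.~Zhu, P.~Rashidinejad and J.~Jiao.
Importance weighted actor-critic for optimal conservative offline reinforcement
learning. \emph{NeurIPS}, 2023. arXiv:2301.12714.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Pessimistic offline RL}
The estimator $\EA$ is due to \citet{antos2008}. Comparing the adversary with the
true value function, and splitting the error along $\rho$, come from
\citet{xie2021} and \citet{cheng2022}. \citet{li2023} extend both steps to a
learned reward, and our deterministic argument condenses theirs. We know of no
other proof of their theorem. The closest later analysis is that of
\citet{ren2026}, who also train a reward and a critic jointly under relative
pessimism. They obtain a square-root rate for a finite-horizon exponential-weights
actor under density-ratio coverage. \citet{nguyen2023} obtain a square-root rate
for a regularized critic with observed rewards. Neither result concerns the game
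\eqref{eq:game}. \citet{zhu2023} prove a cube-root lower bound for the algorithm
of \citet{cheng2022} under its prescribed weight, which is related to the second
example in Appendix~\ref{app:example}.

\paragraph{Fast rates for the square loss}
The process $u^2-2u\xi$ is the offset process of \citet{liang2015}, and
\citet{mendelson2014} emphasizes that a one-sided bound suffices.
Lemma~\ref{lem:offset} is an elementary form of these ideas, proved by the
standard exponential-moment method. Related exponential-moment, Freedman-type and
one-sided arguments have been applied to Bellman regression
\citep{dann2021,zanette2023,nguyen2023,nguyen2024}. We state the lemma for
arbitrary orthogonal pairs, rather than for regression, so that it also controls
the actor's objective. The concentration theorems of \citet{cheng2022} allow
approximation errors. The theorem of \citet{li2023} does not, and neither does
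ours.

\paragraph{Performance difference identities}
Lemma~\ref{lem:flow} is a form of the performance difference lemma of
\citet{kakade2002} for arbitrary critics. Versions appear in \citet{cheng2022},
\citet{hong2023} and \citet{li2023}.

\section{Theoretical Analysis}\label{app:proofs}

\subsection{Concentration Analysis}

\begin{lemma}[Offset inequality]\label{lem:offset}
Let $\hE$ be the average over $k$ i.i.d.\ samples. Let $\cH$ be a family of pairs
of functions $(u,\xi)$ with $|u|,|\xi|\le B$ and $\E[u\xi]=0$. Suppose $\cH$ has a
net of $N$ members at radius $6B/k$, in the supremum norm of each coordinate. With
probability at least $1-\delta$, every $(u,\xi)\in\cH$ satisfies
\[
\hE[u^2-2u\xi]\ \ge\ \tfrac12\E[u^2]-\frac{B^2\big(18\log(N/\delta)+42\big)}{k}.
\]
\end{lemma}

\begin{proof}
Put $Z=u^2-2u\xi$ and $\eta=1/(18B^2)$. Then $\E Z=\E u^2$ and $|Z|\le3B|u|$, so
$|\eta Z|\le1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
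\[
\E e^{-\eta Z}\le1-\eta\,\E u^2+9\eta^2B^2\,\E u^2
=1-\tfrac\eta2\E u^2\le e^{-\frac\eta2\E u^2}.
\]
By independence, $\exp\big(\eta k(\frac12\E u^2-\hE Z)\big)$ has mean at most $1$.
By Markov's inequality and a union bound, with probability at least $1-\delta$ we
have $\frac12\E u^2-\hE Z\le\log(N/\delta)/(\eta k)$ on the whole net. Moving $u$
and $\xi$ by at most $6B/k$ changes the left side by at most $7B\cdot6B/k$.
\end{proof}

\begin{lemma}[Three substitutions]\label{lem:event}
Suppose Assumption~\ref{ass} holds, and put $t=\min\{V,\sqrt{\epsilon_\mu}\}$. With
probability at least $1-\delta$, for all $(\pi,f,g)\in\Pi\times\cF\times\cG$,
\begin{align}
\EA(\pi,Q^\pi,R)&\le O(\epsilon_\mu),\label{eq:a}\\
\|f-\bar g-\cP^\pi f\|_\mu^2&\le2\EA(\pi,f,g)+O(\epsilon_\mu),\label{eq:b}\\
\|g-R\|_\nu^2&\le2\ER(g)+O(\epsilon_\nu),\label{eq:c}\\
|\hL(\pi,f)-\cL(\pi,f)|&\le O(t).\label{eq:d}
\end{align}
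\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:offset} three times, each with failure probability
$\delta/3$. Rounding $\theta=(\pi,f,g)$ to the nets changes $y_\theta$ and
$f(s,\pi)-f(s,a)$ by at most $3V/n$. So the nets of the classes induce nets of the
required radius for each family below.

\emph{Bellman error.} Let $T_\theta=\E[y_\theta\mid s,a]=\bar g+\cP^\pi f$. Take the
pairs $(u,\xi)=(f'-T_\theta,\,y_\theta-T_\theta)$ with $f'\in\cF$, so that $B=V$ and
$N\le N_\cF^2N_\cG N_\Pi$. Since $u^2-2u\xi=(f'-y_\theta)^2-(T_\theta-y_\theta)^2$,
we get
\begin{equation}\label{eq:reg}
\ell_\theta(f')-\ell_\theta(T_\theta)\ge\tfrac12\|f'-T_\theta\|_\mu^2-O(\epsilon_\mu)
\qquad\text{for all $\theta$ and all $f'\in\cF$.}
\end{equation}
For $\theta=(\pi,Q^\pi,R)$ we have $T_\theta=Q^\pi$, so dropping the square and
taking the infimum over $f'$ gives \eqref{eq:a}. For any $\theta$, completeness
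gives critics that converge to $T_\theta$ in $L^2(\mu)$, and hence at every sample
point.\footnote{On general measurable spaces, pass to a $\mu$-a.e.\ convergent
subsequence for each of the finitely many $\theta$ in the net. Almost surely
$\inf_{f'}\ell_\theta(f')\le\ell_\theta(T_\theta)$ for these $\theta$. Rounding
extends this to all $\theta$ at a cost of $O(V^2/n)=O(\epsilon_\mu)$. The rest of
the proof is unchanged, with sums read as integrals and $p\setminus q$ as the
positive part of $p-q$.}
Thus $\inf_{f'}\ell_\theta(f')\le\ell_\theta(T_\theta)$, and \eqref{eq:reg} with
$f'=f$ gives \eqref{eq:b}.

\emph{Reward error.} The pairs $(g-R,\,0)$ on $\cD_R$, with $B=\Rmax$ and
$N\le N_\cG'$, give \eqref{eq:c}.

\emph{Actor's objective.} The pairs $\big(\pm t,\ f(s,\pi)-f(s,a)-\cL(\pi,f)\big)$,
with $B=2V$ and $N\le2N_\cF N_\Pi$, give
$2t\,|\hL-\cL|\le t^2/2+O(\epsilon_\mu)$. This is \eqref{eq:d} when
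$t=\sqrt{\epsilon_\mu}$. When $t=V$, \eqref{eq:d} holds because
$|\hL|,|\cL|\le V$.
\end{proof}

\subsection{Auxiliary Lemma}

\begin{lemma}[Flow identity]\label{lem:flow}
For every policy $\pi$ and bounded $f$, we have
$\cL(\pi,f)=\langle d^\pi-\mu,\ f-\cP^\pi f\rangle$. In particular,
$\cL(\pi,Q^\pi)=\langle d^\pi-\mu,\bar R\rangle=(1-\gamma)(J(\pi)-J(\mu))$.
\end{lemma}

\begin{proof}
Under the occupancy of any policy, the mean of $f(s,\pi)-\gamma f(s',\pi)$
telescopes to $(1-\gamma)\E_{d_0}f(s,\pi)$. Equating the means under $\mu$ and
$d^\pi$ gives $\E_\mu[f(s,\pi)-\cP^\pi f]=\langle d^\pi,f-\cP^\pi f\rangle$.
Subtract $\langle\mu,f-\cP^\pi f\rangle$ from both sides.
\end{proof}

\subsection{Main Results}

\begin{theorem}[General version of Theorem~\ref{thm:main}]\label{thm:general}
On the event of Lemma~\ref{lem:event}, for all $\alpha,\beta>0$ and all
$\pi,\rho,C_\mu,C_\nu$ as in Theorem~\ref{thm:main},
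\[
(1-\gamma)\big(J(\pi)-J(\hat\pi)\big)\le O(\beta\epsilon_\mu+b_\mu+b_\nu)+\Off,
\]
where
\[
b_\mu=\min\bigg\{V,\sqrt{C_\mu\Big(\epsilon_\mu+\frac V\beta\Big)}\bigg\},\qquad
b_\nu=\min\bigg\{\Rmax,\sqrt{C_\nu\Big(\epsilon_\nu+\frac{V+\beta\epsilon_\mu}{\alpha}\Big)}\bigg\}.
\]
\end{theorem}

\begin{proof}
Against any $\sigma\in\Pi$, the adversary could have played $(Q^\sigma,R)$. Both
penalties are nonnegative and $\ER(R)=0$, so \eqref{eq:a} gives
\begin{equation}\label{eq:basic}
0\le\alpha\ER(g^\sigma)+\beta\EA(\sigma,f^\sigma,g^\sigma)
\le\hL(\sigma,Q^\sigma)-\hL(\sigma,f^\sigma)+O(\beta\epsilon_\mu).
\end{equation}

\emph{At $\sigma=\hat\pi$}, this and the optimality of $\hat\pi$ give
$\hL(\pi,f^\pi)\le\hL(\hat\pi,f^{\hat\pi})\le\hL(\hat\pi,Q^{\hat\pi})+O(\beta\epsilon_\mu)$.
By \eqref{eq:d},
\begin{equation}\label{eq:pess}
\cL(\pi,f^\pi)\le\cL(\hat\pi,Q^{\hat\pi})+O(t+\beta\epsilon_\mu).
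\end{equation}

\emph{At $\sigma=\pi$}, the right side of \eqref{eq:basic} is
$O(V+\beta\epsilon_\mu)$, which bounds each penalty. Put
$e=\bar g^\pi+\cP^\pi f^\pi-f^\pi$ and $h=\bar R-\bar g^\pi$, so that $|e|\le V$ and
$|h|\le\Rmax$. By \eqref{eq:b}, \eqref{eq:c} and Definition~\ref{def:transfer},
\begin{equation}\label{eq:norms}
\|e\|_\mu+\|e\|_\rho=O(b_\mu),\qquad\|h\|_\rho=O(b_\nu).
\end{equation}

Finally, any $p\ge0$ splits as $\min(p,\rho)+p\setminus\rho$. Hence
$\langle p,w\rangle\le\|w\|_\rho+\langle p\setminus\rho,w\rangle$ by
Cauchy--Schwarz. We apply this to $\langle d^\pi,e\rangle$ and to
$\langle|d^\pi-\mu|,|h|\rangle$, and bound $-\langle\mu,e\rangle$ by $\|e\|_\mu$:
\begin{align*}
(1-\gamma)\big(J(\pi)-J(\hat\pi)\big)
&=\cL(\pi,Q^\pi)-\cL(\hat\pi,Q^{\hat\pi})
&&\text{(Lemma~\ref{lem:flow})}\\
&\le\cL(\pi,Q^\pi)-\cL(\pi,f^\pi)+O(t+\beta\epsilon_\mu)
&&\text{(by \eqref{eq:pess})}\\
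&=\langle d^\pi-\mu,\ e+h\rangle+O(t+\beta\epsilon_\mu)
&&\text{(Lemma~\ref{lem:flow})}\\
&\le\|e\|_\rho+\|e\|_\mu+\|h\|_\rho+\Off+O(t+\beta\epsilon_\mu).
&&\text{(splitting)}
\end{align*}
The claim follows from \eqref{eq:norms} and $t\le b_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We substitute the weights and use $\min\{x,y\}\le x^{1/3}y^{2/3}$.

In (i), both $\alpha\epsilon_\nu$ and $\beta\epsilon_\mu$ are $\Theta(\lambda)$, so
$b_\mu+b_\nu=O\big(\min\{V,\sqrt{\epsilon(1+V/\lambda)}\}\big)$. This is $O(\lambda)$,
because $\sqrt{\epsilon V/\lambda}=\lambda$ and $\min\{V,\sqrt\epsilon\}\le\lambda$.

In (ii), the same calculation with $C_\mu\epsilon_\mu$ in place of $\epsilon$ gives
$\beta\epsilon_\mu+b_\mu=O(\lambda_\mu)$. Also
$b_\nu\le\min\{\Rmax,\sqrt{2C_\nu\epsilon_\nu}\}\le(2\Rmax C_\nu\epsilon_\nu)^{1/3}$.
These are the two terms of \eqref{eq:rate}.
\end{proof}

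\begin{proof}[Proof of Proposition~\ref{prop:rpi}]
Inequality \eqref{eq:pess} holds for all $\alpha,\beta\ge0$. Take $\pi=\mu$, note
that $\cL(\mu,f)=0$ for every $f$, and apply Lemma~\ref{lem:flow}.
\end{proof}

\section{Necessity of the Corrections}\label{app:example}

This appendix is not used in the proof. Fix $\delta=1/20$ and $\Rmax=1$, and take
$n>V$. There are an initial state $s_0$, two absorbing states $s_+$ and $s_-$, and
two actions. The reward is $R(s,s')=\mathbf 1\{s'=s_+\}$. From $s_0$, action $1$
leads to $s_+$ with probability $1/2$ and action $2$ does so with probability $p$.
Otherwise the next state is $s_-$. All policies have the same action-value
function $Q$, with $Q(s_0,1)=V/2$ and $Q(s_0,2)=pV$.

Let $\pi_i$ always play action $i$. Let $\mu$ play action $2$ with probability
$V/n$, so that $(s_0,2)$ has occupancy $1/n$. Take $\Pi=\{\pi_1,\pi_2,\mu\}$,
$\cG=\{R\}$ and $\cF=\{Q,\tilde f\}$, where $\tilde f$ differs from $Q$ only at
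$(s_0,2)$. Every target equals $V\mathbf 1\{s'=s_+\}$ and has conditional mean
$Q$, so Assumption~\ref{ass} holds. Moreover $C_\nu=1$ is a valid coefficient, and
$d_{\cF,\cG,\Pi}$ and $d_\cG$ are $\Theta(1)$. Let $q$ be the fraction of
$\cD_\cA$ at state $s_0$, which has mean $1/V$.

\paragraph{Labels of the coefficients}
Take $p=3/4$, $\tilde f(s_0,2)=0$, $\pi=\pi_2$ and $\rho=d^{\pi_2}$. Then
$C_\mu=n/V$ and $\Off=0$. Fix $V$, set $m=n^2$ and let $n\to\infty$. With
probability tending to $1/\mathrm e>\delta$, the pair $(s_0,2)$ is never sampled
and $q>0$. Both critics then have zero empirical Bellman error, so for any weights
$\hL(\sigma,f^\sigma)=-q\,\sigma(2|s_0)V/2$. Hence $\hat\pi=\pi_1$ and
$(1-\gamma)(J(\pi)-J(\hat\pi))=1/4$. But the crossed quantity
$\sqrt{C_\mu\epsilon_\nu}+\sqrt{C_\nu\epsilon_\mu}$ tends to $0$, and so does the
printed bound of Theorem~C.12.

\paragraph{Scale of the reward term}
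Take $p=1/4$, $\tilde f(s_0,2)=V$ and $\pi=\rho=\mu$. Then $C_\mu=C_\nu=1$ and
$\Off=0$. Set $n=V^4$ and $m=\lceil\sqrt V\rceil$, and let $V\to\infty$ through the
integers. The right side of \eqref{eq:rate} tends to $0$. With probability at least
$1/(4\mathrm e)-o(1)>\delta$, the pair $(s_0,2)$ is sampled exactly once, that
sample leads to $s_+$, and $q\le2/V$. On this event, for every $\sigma\in\Pi$,
\[
\EA(\sigma,\tilde f,R)=0,\qquad
\EA(\sigma,Q,R)=\frac{9V^2}{16n},\qquad
|\hL(\sigma,\tilde f)-\hL(\sigma,Q)|\le qV\le2 .
\]
Under the weights of Theorem~\ref{thm:main}(i), $\beta V^2/n=\Theta(\lambda)$ and
$\lambda\ge(V\epsilon_\nu)^{1/3}\to\infty$. For large $V$ the adversary therefore
plays $\tilde f$ against every policy, and the actor plays $\hat\pi=\pi_2$. Then
$(1-\gamma)(J(\mu)-J(\hat\pi))=(1-V/n)/4\to1/4$, so \eqref{eq:rate} fails under
those weights.

\end{document}
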